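# SMRP: A Nearly Instance-Optimal Approach to Set Membership Exploration in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set Membership (SM) methods enclose an expensive black-box function between two bounds, built from samples and a Lipschitz constant. Exploration aims to bring these bounds together with few evaluations. The smallest sample set that does so depends on the unknown function, and we show that a sequential method can nearly match it. We consider noiseless evaluations on a fixed convex body of dimension $D\ge2$, and a valid, possibly exact, Lipschitz bound for the Euclidean norm. If some $N$ samples reduce the uncertainty to $\varepsilon$ everywhere, then a deterministic algorithm, named SMRP (Set Membership Ray Probing), reduces it to $(1+o(1))\varepsilon$ with $N^{1+o(1)}$ evaluations as $\varepsilon\to0$, uniformly over all admissible functions. In contrast, from unfavorable initial data, sampling at the point of largest uncertainty can need order $\varepsilon^{-D}$ evaluations when $N=O(\varepsilon^{1-D})$. We also treat the worst case over the functions consistent with given data, in any dimension. There, a one-step look-ahead rule reaches $(1+\delta)\varepsilon$ within a factor $O(D\log(1/(\delta\varepsilon)))$ of the optimal sequential cost for accuracy $\varepsilon$, in normalized units.

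## 1. Introduction

When a function can only be evaluated through experiments or long simulations, one wants to extract as much guaranteed information as possible from each trial. Set Membership (SM) theory provides the tightest upper and lower bounds compatible with the samples and a Lipschitz constant [2]. Their difference is the *uncertainty*.

In the SMGO algorithm, Sabug, Ruiz and Fagiano [1] treat exploration as the minimization of this uncertainty. They sample sequentially at the most uncertain midpoint of earlier samples, and they recommend overestimating the Lipschitz constant by a factor $\mu$ close to one. This raises a basic question. For each function there is a smallest set of samples that makes the uncertainty at most $\varepsilon$ everywhere. Can a sequential rule, which does not know the function, do about as well?

Worst-case theory does not answer this. Over a whole Lipschitz class, a covering chosen in advance is optimal [3, 4, 5]. On an individual function, a covering exceeds the smallest sample set by a factor $O((\mu/(\mu-1))^D)$, as follows from Lemma 4 of [1]. This bound degenerates as $\mu\to1$, which is where SM bounds carry the most information.

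Guarantees for individual functions are classical in one dimension. Piyavskii's method is within a constant factor of the best certificate of optimality [6], and Lipschitz integration can be done within a logarithmic factor of the best certificate [7]. In higher dimension, Bachoc, Cesari and Gerchinovitz [8] characterize the cost of certified optimization by an integral; see also [9]. Their lower bound carries the factor $(1-1/\mu)^D$. We are not aware of a multivariate result for uniform uncertainty that avoids such a margin.

We assume exact evaluations and a valid Lipschitz bound for the Euclidean norm. The contributions are the following:

- We introduce the Set Membership Ray Probing (SMRP) algorithm. On a fixed convex body of dimension $D\ge2$, it reaches uncertainty $(1+\delta)\varepsilon$ with at most $\delta^{-2D}H^{o(1)}$ times the smallest number of samples that reaches $\varepsilon$, up to a constant depending on the body. Here $H=\min\{1/\varepsilon,\mu/(\mu-1)\}$ in normalized units, and $\mu=1$ is allowed (Theorem 3).
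- We characterize that smallest number by an explicit integral, with the same tolerances (Theorems 1 and 2). The lower bound is the main difficulty, because the integral counts *pairs* of samples.
- We show that maximum-uncertainty sampling, exact or restricted to midpoints, has no such guarantee from arbitrary initial data (Proposition 1).
- For the worst case over the functions consistent with the data, we show that one-step look-ahead reaches $(1+\delta)\varepsilon$ within a factor $O(D\log(1/(\delta\varepsilon)))$ of the optimal strategy for $\varepsilon$ (Theorem 4).

Several ingredients have known relatives. Lemma 2 is an approximate form of the regularity of transport rays [10, 11]. Our tubes play the role of Macbeath regions in cap coverings [12], and the Cauchy–Schwarz step in Lemma 5 is in the style of [13]. Theorem 4 uses the greedy analysis of submodular covering [14, 15].

Section 2 states the problem and Section 3 describes SMRP. Section 4 contains its analysis, Section 5 examines other exploration rules, and Section 6 concludes.

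## 2. Problem Statement

Let $f:\mathcal X\to\mathbb R$, where $\mathcal X\subset\mathbb R^D$, $D\ge2$, is compact and convex and contains a ball of radius $\rho\operatorname{diam}\mathcal X$, with $\rho>0$. Put $d=D-1$.

**Assumption 1.** A number $L>0$ is known such that $|f(x)-f(y)|\le L\|x-y\|$ on $\mathcal X$, where $\|\cdot\|$ is the Euclidean norm.

**Assumption 2.** The function can be evaluated without noise at any point of $\mathcal X$.

Let $\gamma_o$ be the smallest Lipschitz constant of $f$, and let $\mu=L/\gamma_o\in[1,\infty]$. The algorithm does not know $\mu$. We rescale so that $L=\operatorname{diam}\mathcal X=1$, and take $0<\varepsilon\le1/2$ and $0<\delta\le1$. Define
$$H=\min\Big\{\frac1\varepsilon,\frac{\mu}{\mu-1}\Big\},\qquad \Lambda=2+\log_2H .$$
The letters $c,C$ denote positive constants that depend only on $D$ and $\rho$ and may change between occurrences.

A finite sample set $A$ gives the bounds and the uncertainty
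$$\overline z(x)=\min_{a\in A}\big(f(a)+\|x-a\|\big),\qquad \underline z(x)=\max_{b\in A}\big(f(b)-\|x-b\|\big),\qquad \lambda=\overline z-\underline z .$$
We call $A$ an *$\varepsilon$-certificate* if $\lambda\le\varepsilon$ on $\mathcal X$, and write $N^*(f,\varepsilon)$ for the smallest size of one. Both bounds are 1-Lipschitz and interpolate the data. Hence any method whose samples guarantee a uniform error $\varepsilon/2$ uses at least $N^*(f,\varepsilon)$ of them, even if it was designed for $f$.

**Problem 1.** Find a sequential algorithm that, for every $f$ satisfying Assumptions 1–2 and any finite initial data, reaches $\lambda\le(1+\delta)\varepsilon$ with not many more than $N^*(f,\varepsilon)$ new evaluations.

## 3. Set Membership Ray Probing (SMRP): Algorithm

A sample is informative far away only along directions in which $f$ has nearly maximal slope. SMRP looks for such a direction through an uncertain point and samples as far as possible on both sides.

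### 3.1. Preliminaries: slack, brackets, and ray length

Extend $f$ to $\mathbb R^D$ by $f(y)=f(Py)$, where $P$ is the projection onto $\mathcal X$. This preserves its range and Lipschitz constant. An evaluation at $y$ is carried out at $Py$. Since $\|x-Py\|\le\|x-y\|$ for $x\in\mathcal X$, the resulting bounds on $\mathcal X$ are at least as tight as those from a sample at $y$.

The *slack* of the directed segment $[a,b]$ is
$$s(a,b)=\|b-a\|-\big(f(b)-f(a)\big)\ge0 .$$
It satisfies the triangle inequality and is additive along a segment. The uncertainty is $\lambda=\min_{a,b\in A}\lambda_{a,b}$, where
$$\lambda_{a,b}(x)=s(a,x)+s(x,b)=s(a,b)+\|x-a\|+\|b-x\|-\|b-a\|. \tag{1}$$

A *$(t,e)$-bracket* of $x$ is a pair $a=x-tu'$, $b=x+tu$, with unit vectors $u',u$, such that $\lambda_{a,b}(x)\le e$. Its *direction* is $u$ and its *axis* is the line $x+\mathbb Ru$. Any pair with $\lambda_{a,b}(x)\le e$ whose points are both at distance at least $t$ from $x$ can be shortened to a $(t,e)$-bracket. A $(t,2\varepsilon)$-bracket satisfies $2t(1-\gamma_o)\le2\varepsilon$ and $2t-1\le2\varepsilon$, so
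$$t\le\varepsilon H. \tag{2}$$

The *ray length* $R(x)$ is the largest $t$ for which $x$ has a $(t,\varepsilon)$-bracket, or $\varepsilon$ if that is larger. It is upper semicontinuous. Our measure of difficulty is
$$I(f,\varepsilon)=\int_{\mathcal X}\frac{dx}{\nu(R(x))},\qquad \nu(t)=t\,(\varepsilon t)^{d/2}. \tag{3}$$

Finally, $T(p,u,\sigma,r)$ denotes the closed cylinder, or *tube*, with center $p$, direction $u$, half-length $\sigma$ and radius $r$.

### 3.2. Algorithm summary

**Algorithm 1 (SMRP).** While some $x\in\mathcal X$ has $\lambda(x)>(1+\delta)\varepsilon$, choose any such $x$ and *probe* it as follows.

1. Set $t=\varepsilon/4$ and take any unit vector $u_0$.
2. Let $U$ be a maximal $\sqrt{\delta\varepsilon/(8t)}$-separated subset of the cap $\{u:\|u\|=1,\ \|u-u_0\|\le9\sqrt{\varepsilon/t}\}$. Evaluate $f$ at $x\pm tu$ for all $u\in U$.
3. If, for some $u',u\in U$, the pair $x-tu'$, $x+tu$ is a $(t,(1+\delta/2)\varepsilon)$-bracket, the round *succeeds*: set $u_0\leftarrow u$ and $t\leftarrow2t$, and return to step 2. Otherwise the probe ends.

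The first round always succeeds, since its pairs have total slack at most $4t=\varepsilon$. Each round uses at most $C\delta^{-d/2}$ evaluations. By (2), a probe has at most $\Lambda+2$ rounds.

### 3.3. On the implementation

No Voronoi diagram is required. Since $\lambda$ is 2-Lipschitz, the loop condition can be tested on a $(\delta\varepsilon/2)$-net of $\mathcal X$, which gives the final uncertainty $(1+2\delta)\varepsilon$. The evaluation counts below remain valid, because they hold for any choice of the probed points.

## 4. Theoretical Properties

We start with three geometric lemmas. They say that $f$ is almost affine near a bracket, that nearby segments of small slack are almost parallel to it, and that tubes meet $\mathcal X$ in enough volume.

**Lemma 1.** *Let $a=x-tu'$, $b=x+tu$ be a $(t,e)$-bracket. Then*
$$\|u-u'\|^2\le4e/t. \tag{4}$$
*If moreover $e\le2\varepsilon$, $\|z\|\le t/2$ and $r=\operatorname{dist}(z,\mathbb Ru)$, then*
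$$\lambda_{a,b}(x+z)\le e+C\big(r\sqrt{\varepsilon/t}+r^2/t+\varepsilon\|z\|/t\big), \tag{5}$$
$$|f(x+z)-f(x)-\langle u,z\rangle|\le C(\varepsilon+r^2/t). \tag{6}$$

*Proof.* By (1), $e\ge2t-t\sqrt{4-\|u-u'\|^2}\ge t\|u-u'\|^2/4$, which is (4). Put $r'=\operatorname{dist}(z,\mathbb Ru')\le r+\|z\|\,\|u-u'\|$. Then
$$\|x+z-b\|\le t-\langle u,z\rangle+r^2/t,\qquad \|x+z-a\|\le t+\langle u',z\rangle+r'^2/t,$$
$$|\langle u'-u,z\rangle|\le r\|u-u'\|+\tfrac12\|z\|\,\|u-u'\|^2 .$$
Adding the first two inequalities and using the third with (4) gives (5). For (6), insert the same estimates in
$$f(b)-\|x+z-b\|\le f(x+z)\le f(a)+\|x+z-a\|,$$
and use $f(b)\ge f(x)+t-e$ and $f(a)\le f(x)-t+e$. ∎

**Lemma 2.** *Let $x$ have a $(t,2\varepsilon)$-bracket with direction $u$. Let $p$ be within $t/4$ of $x$, at distance $r$ from the axis. If $p$ is an endpoint of a segment with unit direction $v$, length $\ell$ and slack at most $2\varepsilon$, then*
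$$\|v-u\|^2\le C\,\frac{\varepsilon+r^2/t}{\min\{t,\ell\}} .$$

*Proof.* Shorten the segment, keeping $p$, to length $\ell'=\min\{\ell,ct\}$, with $c\le1/4$. Its other endpoint is within $r+\ell'\|v-u\|$ of the axis. Applying (6) at both endpoints gives
$$\tfrac12\ell'\|v-u\|^2=\ell'(1-\langle u,v\rangle)\le C(\varepsilon+r^2/t)+C\ell'^2\|v-u\|^2/t .$$
For small $c$, the last term is absorbed on the left. ∎

**Lemma 3.** *Let $S\subset\mathcal X$ be a segment of length $\ell\ge0$, and let $0<r\le1$. The points of $\mathcal X$ within distance $r$ of $S$ have volume at least $c(\ell+r)r^d$.*

*Proof.* They include $(1-r/2)S+(r/2)B$, where $B\subset\mathcal X$ is a ball of radius $\rho$. ∎

### 4.1. Number of evaluations of SMRP

**Lemma 4.** *Let $t=2^j\varepsilon/4$ with $j\ge0$. If $x$ has a $(2t,(1+\delta/4)\varepsilon)$-bracket, then a probe at $x$ reaches round $t$ and succeeds in it.*

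*Proof.* The case $j=0$ is clear. For $j\ge1$, round $t/2$ succeeds by induction, say with vectors $u_0',u_0$. Let $v',v$ be the vectors of the given bracket. The mixed choices $(u_0',v)$ and $(v',u_0)$ define $(t/2,11\varepsilon/4)$-brackets. By (4),
$$\|u_0'-v\|^2\le22\varepsilon/t,\qquad \|v'-u_0\|^2\le22\varepsilon/t,\qquad \|u_0-u_0'\|^2\le12\varepsilon/t .$$
Since $\sqrt{22}+\sqrt{12}<9$, both $v$ and $v'$ lie in the cap of step 2.

Choose $u\in U$ with $\|u-v\|^2\le\delta\varepsilon/(8t)$, and put $y=x+tu$ and $b=x+2tv$. Then $\|b-y\|=t\sqrt{1+2\|u-v\|^2}\le t+\delta\varepsilon/8$, so
$$s(x,y)\le s(x,y)+s(y,b)\le s(x,b)+\delta\varepsilon/8 .$$
The same argument applies to $v'$, and the round succeeds. ∎

**Theorem 1.** *Under Assumptions 1–2, and from any finite initial data, SMRP stops after at most $C\delta^{-2D}\Lambda\, I(f,\varepsilon)$ evaluations.*

*Proof.* For a probe at $x$, let $t$ be its last successful round and $u$ the direction found in that round. Put
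$$T_x(\xi)=T(x,u,\xi t,\xi\sqrt{\varepsilon t}),\qquad \xi=c_1\delta,$$
with $c_1$ small. Since $t\ge\varepsilon/4$, this tube lies within $3\xi t$ of $x$. By (5), after the probe we have $\lambda\le(1+\delta)\varepsilon$ on $T_x(\xi)\cap\mathcal X$. No later probe is centered there.

*The ray length is less than $8t$ on $T_x(\xi)$.* Suppose that a point $y$ of the tube has an $(8t,\varepsilon)$-bracket with direction $v$. Lemma 2 at $x$ gives $\|v-u\|\le C\sqrt{\varepsilon/t}$. Thus $x$ is within $C\xi\sqrt{\varepsilon t}$ of the axis of that bracket. By (5) at $y$ and shortening, $x$ has a $(4t,(1+\delta/4)\varepsilon)$-bracket. By Lemma 4, round $2t$ would succeed, a contradiction.

*For a small constant $c_2$, the tubes $T_x(c_2\xi)$ with the same $t$ are disjoint.* Suppose that those of $x$ and of a later center $\tilde x$, with direction $\tilde u$, meet. Then $\|\tilde x-x\|\le6c_2\xi t$, and the distance from $\tilde x$ to the axis of $x$ is at most
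$$c_2\xi\big(2\sqrt{\varepsilon t}+t\|u-\tilde u\|\big).$$
Lemma 2 gives $\|u-\tilde u\|^2\le C\varepsilon/t+Cc_2^2\|u-\tilde u\|^2$. For small $c_2$ we obtain $\|u-\tilde u\|\le C\sqrt{\varepsilon/t}$, and then $\tilde x\in T_x(\xi)$, which is impossible.

*Each of these tubes meets $\mathcal X$ in volume at least $c\delta^D\nu(t)$.* For $t<4\varepsilon$, apply Lemma 3 to $S=\{x\}$. Otherwise let $b=x+tu$. The segment $[x,Pb]\subset\mathcal X$ has slack at most $2\varepsilon$ and length at least $f(b)-f(x)\ge t/2$. By Lemma 2 its direction is within $C\sqrt{\varepsilon/t}$ of $u$. Apply Lemma 3 to its initial piece of length $c\xi t$, with $r=c\xi\sqrt{\varepsilon t}$.

Summing over $t=2^j\varepsilon/4$, the number of probes is at most
$$C\delta^{-D}\sum_t\frac{\operatorname{vol}\{y\in\mathcal X:R(y)<8t\}}{\nu(t)}\le C\delta^{-D}I(f,\varepsilon),$$
because $\nu$ grows geometrically along these values of $t$. Each probe costs at most $C\delta^{-d/2}\Lambda$ evaluations. ∎

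### 4.2. Size of the smallest certificate

A bracket of length $t$ accounts for a volume of order $\nu(t)$, so the integral (3) counts pairs. However, $N$ samples may form order $N^2$ useful pairs. For example, if $f$ is the distance to a circle in $\mathbb R^3$, every segment from the circle to its axis has zero slack. We show that such sharing of samples at one scale forces a comparable cost at other scales.

Fix an $\varepsilon$-certificate $A$ with $N$ points. For $x\in\mathcal X$, let $(a,b)$ be the first pair of $A$, in a fixed ordering, with $\lambda_{a,b}(x)\le\varepsilon$. Put
$$\tau(x)=\max\big\{\varepsilon,\min\{\|x-a\|,\|x-b\|\}\big\}\le R(x).$$
For $t_j=2^j\varepsilon$, $j\ge0$, define
$$m_j=\frac{\operatorname{vol}\{t_j\le\tau<2t_j\}}{\nu(t_j)},\qquad n_j=\frac{\operatorname{vol}\{\tau\le8t_j\}}{\nu(t_j)} .$$

**Lemma 5.** *There is a constant $k_0$ such that the following holds for all integers $k\ge k_0$, with $q=2^k$ and $C$ independent of $k$. If $j<4k$, then $m_j\le Cq^{3D}N$. If $j\ge4k$, then*
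$$m_j\le Cq^{3D}N+Ck\Big(n_{j-k}\max_{0\le i\le j+k}n_i\Big)^{1/2}. \tag{7}$$

*Proof.* Write $t=t_j$ and $w=\sqrt{\varepsilon t}$, so that $\nu(t)=tw^d$. The points counted by $m_j$ lie within $2t$ of $A$. If $j<4k$, their volume is at most $CNt^D\le Cq^{2d}N\nu(t)$.

Now let $j\ge4k$, so that $qw\le t/q$. Replacing $f$ by $-f$ exchanges the roles of $a$ and $b$. It therefore suffices to count the points with
$$t\le\|x-a\|<2t,\qquad \|x-b\|\ge\|x-a\|.$$
For such a point, put $\ell=\|b-a\|$ and $u=(b-a)/\ell$, and call $a+\mathbb Ru$ the *line of $x$*. By (1), we have $s(a,b)\le\varepsilon$, $\ell\ge t$, and $\|x-a\|-\langle x-a,u\rangle\le\varepsilon$. The last inequality places $x$ within $2w$ of its line.

Let $h$ be the largest number of the form $2^it$, $i\ge-1$, that does not exceed $\min\{\ell/2,qt\}$. It takes at most $k+2$ values. If $h<qt$, then $\ell<4h\le2qt$.

*Step 1: reduction to sharp endpoints.* Put $\theta=q^2\sqrt{\varepsilon/t}$. Call a sample *sharp* if it starts two segments, or ends two segments, that have length $t$, slack at most $\varepsilon$, and directions more than $\theta$ apart.

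If $a$ is not sharp, the points that use it lie in a cone of length $2t$ and aperture $O(\theta)$. If $b$ is not sharp, the points that use it and have $h<qt$ lie in such a cone of length $3qt$. All these cones have total volume at most $Cq^{3D}N\nu(t)$. Discard their points, fix $h$, and let $\Omega$ be the set of remaining points with this value of $h$.

Suppose that a sharp sample is within $\sigma/4$ of a point with a $(\sigma,\varepsilon)$-bracket, at distance $r$ from the axis. Lemma 2, applied to its two segments, gives
$$q^4\varepsilon/t\le C\,\frac{\varepsilon+r^2/\sigma}{\min\{t,\sigma\}} . \tag{8}$$

*Step 2: two tubes for each point.* Define
$$\sigma_1=\frac tq,\qquad \sigma_2=\frac{h^2}{qt},\qquad r_i=\sqrt{q\varepsilon\sigma_i}.$$
Then $r_1=w$, $r_2=wh/t$, $t/(4q)\le\sigma_i\le qt$, and $r_i/\sigma_i\le2/q\le1/16$. For $x\in\Omega$ put
$$p_1=a+\sigma_1u,\qquad p_2=\begin{cases}a+\sigma_2u,&h=qt,\\ b-\sigma_2u,&h<qt.\end{cases}$$
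Each $p_i$ lies on $[a,b]$, at distance at least $\sigma_i$ from both ends and exactly $\sigma_i$ from a sharp end. In particular, it has a $(\sigma_i,\varepsilon)$-bracket with direction $u$. Also $h\le\|p_2-a\|\le4h$. Let $T_i(x)=T(p_i,u,\sigma_i/8,r_i)$.

We claim that $\tau\le8\sigma_i$ on $T_i(x)\cap\mathcal X$. Otherwise a point $y$ of the tube has an $(8\sigma_i,\varepsilon)$-bracket, with some direction $v$. Lemma 2 at $p_i$ gives $\|v-u\|\le Cr_i/\sigma_i$. The sharp end is then within $2\sigma_i$ of $y$ and within $Cr_i$ of the axis $y+\mathbb Rv$. Now (8) gives $q^4\le Cq^2$, which is false for large $k_0$.

Choose a maximal set $Z_i\subset\Omega$ whose tubes $T_i$ are pairwise disjoint. By Lemma 3, each tube meets $\mathcal X$ in volume at least $c\sigma_ir_i^d=cq^{d/2}\nu(\sigma_i)$. The claim yields
$$q^{d/2}|Z_1|\le Cn_{j-k},\qquad q^{d/2}|Z_2|\le C\max_{0\le i\le j+k}n_i . \tag{9}$$

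*Step 3: points with a common tube.* Let $z_i(x)$ be the first member of $Z_i$ whose tube meets $T_i(x)$. Write $x\sim_i\tilde x$ if $z_i(x)=z_i(\tilde x)$, and mark the objects attached to $\tilde x$ with a tilde.

Suppose that two tubes of type $i$ meet, and project a common point onto the axis of the second. The projection is within $\sigma_i/4$ of the center of the first and within $2r_i$ of its axis. It starts a segment of length $\sigma_i/2$ and slack at most $\varepsilon$ along the second axis. By Lemma 2, the two directions differ by at most $Cr_i/\sigma_i$. The centers are within $3\sigma_i/8$ of each other. Applying this twice, $x\sim_i\tilde x$ implies
$$\|u-\tilde u\|\le Cr_i/\sigma_i,\qquad \|p_i-\tilde p_i\|\le\sigma_i,\qquad \operatorname{dist}(\tilde p_i,a+\mathbb Ru)\le Cr_i . \tag{10}$$
We deduce two facts.

**(A)** *If $x\sim_1\tilde x$ and $x\sim_2\tilde x$, then $\tilde x\in T(x,u,Ct,Cw)$.*

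Indeed, $\tilde p_1$ and $\tilde p_2$ are at least $h/2$ apart, and they lie within $Cw$ and $Cwh/t$ of the line of $x$. The component of $\tilde u$ orthogonal to $u$ is therefore at most $Cw/t$. Since $\tilde x$ is within $3t$ of $\tilde p_1$ and within $2w$ of its own line, (A) follows.

**(B)** *If $x\sim_1\tilde x$ or $x\sim_2\tilde x$, then $\|u-\tilde u\|\le Cqw/t$ and $\tilde x\in T(x,u,Ct,Cqw)$.*

For $i=1$ this follows directly from (10), since $r_1/\sigma_1=qw/t$. For $i=2$ we have $r_2/\sigma_2=qw/h$ and $r_2\le qw$. Thus (10) bounds the directions and places $\tilde a$ and $\tilde x$ within $Cqw$ of the line of $x$. It remains to bound the displacement along this line.

For large $q$ we have $\|u-\tilde u\|\le1/2$, so
$$\langle b-\tilde a,u\rangle=\langle b-p_2,u\rangle+\langle p_2-\tilde p_2,u\rangle+\langle\tilde p_2-\tilde a,u\rangle\ge\sigma_2-\sigma_2+h/2\ge t/4 .$$
Suppose that also $\langle\tilde a-a,u\rangle\ge t$. Then the projection of $\tilde a$ onto $[a,b]$ has a $(t/4,\varepsilon)$-bracket, and the sharp sample $\tilde a$ is within $Cqw\le t/16$ of it. Again (8) gives the false inequality $q^4\le Cq^2$. Hence $\langle\tilde a-a,u\rangle<t$, and by symmetry $\langle a-\tilde a,\tilde u\rangle<t$. It follows that
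$$\|a-\tilde a\|\le Cqw+t+\tfrac12\|a-\tilde a\|.$$
So $\|x-\tilde x\|\le Ct$, which proves (B).

*Step 4: counting.* For $z\in Z_1$ and $z'\in Z_2$ put
$$W(z,z')=\operatorname{vol}\{x\in\Omega:z_1(x)=z,\ z_2(x)=z'\},\qquad W(z')=\sum_zW(z,z').$$
By (A), $W(z,z')\le C\nu(t)$.

Fix $z$. If $W(z,z_2(\tilde x))>0$, then $z\sim_1x\sim_2\tilde x$ for some $x$. By two applications of (B), all such $\tilde x$ lie in one tube of half-length $Ct$ and radius $Cqw$. Thus
$$\sum_{z':\,W(z,z')>0}W(z')\le Cq^d\nu(t).$$
The Cauchy–Schwarz inequality now gives
$$\operatorname{vol}(\Omega)^2\le|Z_2|\sum_{z'}W(z')^2=|Z_2|\sum_{z,z'}W(z,z')W(z')\le C|Z_1||Z_2|\,q^d\,\nu(t)^2 .$$
Inserting (9), the powers of $q$ cancel. Summing over $h$ and adding the discarded volume proves (7). ∎

Inequality (7) says that, wherever $m_j$ is much larger than $N$, it is nearly bounded by a geometric mean of the costs at other scales. A convex weight turns this into a bound at every scale.

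**Theorem 2.** *Under Assumption 1,*
$$I(f,\varepsilon)\le\exp\!\big(C(\Lambda^2\log\Lambda)^{1/3}\big)\,N^*(f,\varepsilon).$$

*Proof.* Take a smallest certificate. Let $J=\max\{\lceil\Lambda\rceil,J_0\}$ and $k=\lceil(2J^2\log_2J)^{1/3}\rceil$. For a large constant $J_0$, we have $k_0\le k\le J$. By (2), $m_j=0$ for $j>J$. On $[0,3J]$ consider the decreasing function
$$\beta(i)=k(3J-i)^2/J^2\in[0,9k].$$
Let $j\le J$ attain $M=\max_i m_i2^{\beta(i)}$. For $i+3\le3J$,
$$n_i\le\sum_{l\le i+3}2^{(l-i)(D+1)/2}m_l\le CM2^{-\beta(i+3)} .$$
Moreover,
$$\tfrac12\big(\beta(j+3-k)+\beta(j+3+k)\big)=\beta(j+3)+k^3/J^2\ge\beta(j)-18+2\log_2J .$$
If $j\ge4k$, the last term of (7) is therefore at most $CkJ^{-2}m_j$, which is at most $m_j/2$ for large $J_0$. In both cases of Lemma 5 we get $m_j\le Cq^{3D}N$. Consequently,
$$I(f,\varepsilon)\le\sum_{i=0}^Jm_i\le(J+1)M\le C(J+1)\,2^{(3D+9)k}N. \qquad ∎$$

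### 4.3. Near instance optimality

We can now answer Problem 1.

**Theorem 3.** *Let Assumptions 1–2 hold on a convex body $\mathcal X$ as in Section 2. From any finite initial data, SMRP reaches $\lambda\le(1+\delta)\varepsilon$ on $\mathcal X$ with at most*
$$\delta^{-2D}\exp\!\big(C(\Lambda^2\log\Lambda)^{1/3}\big)\,N^*(f,\varepsilon)$$
*new evaluations, where $C$ depends only on $D$ and $\rho$. With $\delta=1/\log_2(1/\varepsilon)$, this is at most $N^*(f,\varepsilon)^{1+o(1)}$ as $\varepsilon\to0$, uniformly in $f$ and in the initial data.*

*Proof.* The first claim combines Theorems 1 and 2. Since $H\le1/\varepsilon$, the factor multiplying $N^*$ is $\varepsilon^{-o(1)}$ for the stated $\delta$. Since $R\le1$, we have $I(f,\varepsilon)\ge c\varepsilon^{-d/2}$. Theorem 2 then gives $N^*(f,\varepsilon)\ge\varepsilon^{-d/2+o(1)}$ for every $f$, and the second claim follows. ∎

**Remark 1.** The target accuracy need not be fixed in advance. Run SMRP with $\delta=1$ and $\varepsilon=1/2,1/4,\dots$ in turn. If $N^*(f,\varepsilon)=O(\varepsilon^{-p})$, the uncertainty after $n$ evaluations is at most $n^{-1/p+o(1)}$, without knowledge of $p$.

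**Remark 2.** At an interior point of differentiability, the best bracket of length $t$ has slack $2t(1-\|\nabla f\|)+o(t)$. Rademacher's theorem and dominated convergence give
$$\lim_{\varepsilon\to0}\varepsilon^DI(f,\varepsilon)=\int_{\mathcal X}\min\{1,\,2(1-\|\nabla f(x)\|)\}^{(D+1)/2}\,dx .$$
This quantifies the saving that SM bounds offer where the slope is close to $L$.

## 5. Comparison with Other Exploration Rules

### 5.1. Batch and maximum-uncertainty sampling

In this subsection $\mathcal X=[0,1]^D$ and $L=1$, and we write $x=(x_1,x')$.

A design fixed in advance cannot satisfy Theorem 3. Consider $f_y(x)=|x_1-y|$ for $y\in[0,1]$. An $(\varepsilon/4)$-net of the sections $x_1\in\{0,y,1\}$ is an $\varepsilon$-certificate of size $O(\varepsilon^{-d})$. On the other hand, $\lambda(x)\ge\operatorname{dist}(x,A)$ whenever $x_1=y$. A design that reaches $2\varepsilon$ for all $y$ therefore needs $c\varepsilon^{-D}$ points.

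Sampling sequentially at the most uncertain point can be equally inefficient.

**Proposition 1.** *For every sufficiently small $\varepsilon$ there are a 1-Lipschitz $f$ with $N^*(f,\varepsilon)\le C\varepsilon^{1-D}$ and a finite initial sample set, containing the vertices, with the following property. If each new sample maximizes $\lambda$, either over $\mathcal X$ or over the midpoints of earlier samples, then at least $c\varepsilon^{-D}$ new evaluations are needed to reach $\lambda\le2\varepsilon$, however ties are broken.*

*Proof.* Put $\eta=3\varepsilon$ and $f(x)=x_1-\min\{\eta,(x_1-7/8)_+\}$. An $(\varepsilon/4)$-net of the faces $x_1\in\{0,1\}$ and of the slab $7/8\le x_1\le7/8+\eta$ is an $\varepsilon$-certificate of the required size.

Let $g'\ll g\ll\varepsilon$ be reciprocals of even integers, chosen below. The initial samples are the points of $\mathcal X$ in
$$\big(g'\mathbb Z\cap[0,\tfrac12]\big)\times g\mathbb Z^d\qquad\text{and}\qquad\{1\}\times g'\mathbb Z^d .$$
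Their midpoints are $Cg'$-dense in $\{1/2\le x_1\le3/4\}$. Put $p=g\sqrt d/2$ and $\phi(y)=\sqrt{y^2+p^2}-y$, a strictly decreasing function. The samples on the two faces ensure at all times that
$$\lambda(x)\le\eta+\phi(x_1)+Cg'. \tag{11}$$

Let $y_m=1/2+2m\eta$, let $m_0$ be the largest $m$ with $y_m+\eta\le3/4$, and let $K=\lfloor c\eta^{-d}\rfloor$. Divide the first $m_0K$ new samples into consecutive groups of $K$. We show by induction that the samples of group $m$ have $x_1\le y_m+\eta$.

Consider any step in group $m$. Choose $x=(y_m,x')$, where $x'$ is the center of a cell of the grid $g\mathbb Z^d$. In the last $d$ coordinates, require $x$ to be at distance at least $2\eta$ from the samples of the current group, and at least $p$ from all new samples. These conditions exclude fractions at most $CK\eta^d$ and $Cm_0Kg^d$ of the centers. So $x$ exists when $c$ and $g$ are small.

Every sample $a$ off the face $x_1=1$ has $f(a)=a_1$ and $\|a'-x'\|\ge p$. It gives an upper bound of at least $\sqrt{y_m^2+p^2}$ at $x$, and so do the samples on that face.

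Every lower bound at $x$ is at most $y_m-\eta$. This is immediate for the face $x_1=1$. For the current group it follows from the distance $2\eta$, and all other samples have $a_1\le y_m-\eta$. Hence $\lambda(x)\ge\eta+\phi(y_m)$.

Choose $g'$ much smaller than $\min_{m\le m_0}\big(\phi(y_m)-\phi(y_m+\eta)\big)$. By (11), neither rule then selects a point with $x_1>y_m+\eta$, which completes the induction. At each of these $m_0K\ge c\varepsilon^{-D}$ steps, the largest uncertainty exceeds $3\varepsilon$. ∎

The proof tolerates changes of order $g'$ in $\lambda$. It thus applies to the exploration mode of [1] when its overestimation factor is at most $1+g'$. The initial set in this example is very large, and we make no claim about starting from the vertices alone.

### 5.2. One-step look-ahead

The constants in Theorem 3 grow rapidly with $D$. If the benchmark is the worst function consistent with the data, the dependence on $D$ can be made linear.

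Given nonempty initial data, let $K$ be the smallest integer with the following property: for every consistent 1-Lipschitz function, some $K$ further samples give $\lambda\le\varepsilon$. Every sequential strategy needs at least $K$ evaluations in the worst case.

Let $Y$ be a $(\delta\varepsilon/4)$-net of $\mathcal X$ with $|Y|\le(1+8/(\delta\varepsilon))^D$, and put $\Phi=\sum_{y\in Y}(\lambda(y)-\varepsilon)_+$. Let $G(x,z)$ be the decrease of $\Phi$ caused by observing the value $z$ at $x$. The *look-ahead rule*, a one-step optimal rule in the sense of [3], samples at a point attaining
$$G^*=\max_{x\in\mathcal X}\ \min_{\underline z(x)\le z\le\overline z(x)}G(x,z).$$

**Theorem 4.** *Under Assumptions 1–2, with $L=\operatorname{diam}\mathcal X=1$ and nonempty initial data, the look-ahead rule reaches $\lambda\le(1+\delta)\varepsilon$ after at most $\lceil2K(D+1)\ln(1+8/(\delta\varepsilon))\rceil$ evaluations.*

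*Proof.* Assume $K\ge1$. At any iteration, write $e_y=(\lambda(y)-\varepsilon)_+$ and
$$G_+(x,z)=\sum_{y\in Y}\min\{e_y,(\overline z(y)-z-\|y-x\|)_+\},$$
$$G_-(x,z)=\sum_{y\in Y}\min\{e_y,(z-\|y-x\|-\underline z(y))_+\}.$$
Both are at most $G(x,z)$, and $G_-$ is nondecreasing in $z$. Define
$$\hat f(x)=\min\{z\ge\underline z(x):G_+(x,z)\le G^*\}.$$

For every $x$, some $z\in[\underline z(x),\overline z(x)]$ has $G(x,z)\le G^*$, and then $\hat f(x)\le z$. Hence $\underline z\le\hat f\le\overline z$ and $G_\pm(x,\hat f(x))\le G^*$. Furthermore, $\underline z$ is 1-Lipschitz and
$$G_+(\tilde x,z+\|x-\tilde x\|)\le G_+(x,z).$$
It follows that $\hat f$ is 1-Lipschitz, so it is consistent with the data.

Take $K$ points $x^{(i)}$ whose values under $\hat f$ would give $\lambda\le\varepsilon$. At each $y$, the resulting decrease of $\overline z$ and increase of $\underline z$ add up to at least $e_y$. Therefore
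$$\Phi\le\sum_{i=1}^K(G_++G_-)\big(x^{(i)},\hat f(x^{(i)})\big)\le2KG^* .$$
Each iteration thus multiplies $\Phi$ by at most $1-1/(2K)$. Initially $\Phi\le2|Y|$, so after the stated number of steps $\Phi\le\delta\varepsilon/2$. Then $\lambda\le(1+\delta/2)\varepsilon$ on $Y$, and $\lambda\le(1+\delta)\varepsilon$ on $\mathcal X$. ∎

General bounds for interactive covering contain the logarithm of the number of hypotheses [15]. The construction of $\hat f$ removes that term, which would be infinite here. Theorem 4 bounds evaluations only, and the net $Y$ may be exponentially large in $D$.

## 6. Conclusions and Further Work

For noiseless Euclidean Lipschitz functions on a fixed convex body, with a valid Lipschitz bound, sequential exploration nearly matches the best design chosen with full knowledge of the function. No overestimation margin is needed, and the cost is described by the integral (3). The maximum-uncertainty rule does not have this property from arbitrary initial data.

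We do not know whether the subpolynomial factor in Theorem 3 can be made polylogarithmic, or whether the tolerance $\delta$ can be removed. The benchmark $N^*$ counts all samples of a certificate, including any that belong to the initial data. The results concern uniform uncertainty, and they do not assert instance optimality for certifying a minimum. Extensions to noisy evaluations and to Lipschitz constants estimated from the data are left for further work.
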